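\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}[section]

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title[Short proofs of transportation inequalities for SPDEs]{Short proofs of transportation inequalities for variational SPDEs with bounded diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

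\begin{document}
\maketitle

\noindent{\bf Abstract}
We give short proofs of the two transportation inequalities of Li and Wang for variational SPDEs with bounded diffusion coefficient, correcting the statements where necessary. For locally monotone equations with quadratic coercivity and an initial law having a Gaussian moment, ${\bf T_1}$ on $L^2([0,T];V)$ follows from one use of It\^o's formula and an elementary Cauchy--Schwarz estimate. For monotone equations with deterministic initial value, ${\bf T_2}$ under the uniform metric follows from Girsanov's coupling and a single local supermartingale, without the Burkholder--Davis--Gundy or Gronwall inequalities. For ${\bf T_2}$ we require monotonicity with a factor larger than $1$ in front of the diffusion term, which is implied by a Lipschitz bound used tacitly in the original proof. With the factor $1$, we show that ${\bf T_p}$ holds for $1\le p<2$ and that ${\bf T_2}$ can fail.

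\vskip0.3cm
\noindent{\bf Keywords} Transportation inequality, Variational SPDE, Running maximum, Weighted Pinsker inequality.

\vskip0.3cm
\noindent{\bf Mathematics Subject Classification (2020)} 60E15; 60H15.

\section{Introduction}

Let $P,Q$ be Borel probability measures on a Polish space $(E,d)$ and let $p\ge1$. Their Wasserstein distance and relative entropy are
\[
W_p(P,Q)=\inf_\pi\Big(\int d(x,y)^p\,\pi(dx,dy)\Big)^{1/p},
\qquad
\Ent(Q|P)=\int\log\frac{dQ}{dP}\,dQ,
\]
where $\pi$ runs over the couplings of $P$ and $Q$, and $\Ent(Q|P)=\infty$ unless $Q\ll P$.

\begin{definition}
We write $P\in{\bf T_p}(C)$ if $W_p(P,Q)^2\le 2C\,\Ent(Q|P)$ for every $Q$.
\end{definition}

These inequalities go back to Marton \cite{Marton} and Talagrand \cite{Tal}, and each of them implies Gaussian concentration of measure \cite{Ledoux}. Bobkov and G\"otze \cite{BG} found the dual form of ${\bf T_1}$. Djellout, Guillin and Wu \cite{DGW} showed that ${\bf T_1}$ is equivalent to the existence of a Gaussian moment. Other proofs and constants were given by Bolley and Villani \cite{BV}, Gozlan \cite{Goz}, and Chazottes, Collet and Redig \cite{CCR}.

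On path space, the usual route to ${\bf T_2}$ is the Girsanov coupling of Feyel and \"Ust\"unel \cite{FU} and of \cite{DGW}. Wu and Zhang \cite{WZ} and \"Ust\"unel \cite{Ust} applied it to diffusions under the uniform metric. Khoshnevisan and Sarantsev \cite{KS} and Shang and Zhang \cite{SZ} treated SPDEs with space-time white noise. Recent work concerns invariant measures \cite{SZ26} and adapted transport costs \cite{BL}.

Li and Wang \cite{LW} considered the variational framework and stated two main theorems: ${\bf T_2}$ for monotone equations (their Theorem 2.1) and ${\bf T_1}$ for locally monotone equations (their Theorem 3.1). Our purpose is to simplify both proofs.

For ${\bf T_2}$, the distance between the coupled solutions is estimated in \cite{LW}, as in \cite{Ust}, by the Burkholder--Davis--Gundy inequality, Young's inequality with free parameters, absorption and Gronwall's lemma. We replace this chain by It\^o's formula for one explicit function of the distance and its running maximum. For ${\bf T_1}$, the proof in \cite{LW} uses three It\^o computations, the duality theorem of \cite{BG} and the criterion of \cite{CCR}. We use one It\^o computation and a shortened form of the Cauchy--Schwarz argument of \cite{BV}, given in full. Neither proof quotes a transportation or concentration inequality.

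The statements in \cite{LW} cannot be proved exactly as printed, and ours differ from them as follows.
\begin{itemize}
\item The ${\bf T_2}$ theorem is false under its stated hypotheses (Proposition \ref{counter}). Its proof also uses a Lipschitz bound on the diffusion coefficient, and drops a factor $T$ from the constant. Theorem \ref{T2} needs less than that bound. When the bound holds, our constant is smaller than the corrected one (Remark \ref{rem2}).
\item The ${\bf T_1}$ property holds in every case claimed in \cite{LW}, and without the dissipativity restriction made there (Theorem \ref{T1}). The derivation of the printed constant needs $\eta\ge1$ and $c\le1$, in the notation of Section 3. In that range our constant is smaller. If either restriction is dropped, the printed constant can be wrong (Remark \ref{rem3}).
\end{itemize}

Section 2 deals with monotone equations. Section 3, which can be read directly after Subsection 2.1, deals with locally monotone equations and two examples.

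\section{The quadratic inequality for SPDEs with monotone drifts}

\subsection{The monotone framework}

Let $V\subset H\subset V^*$ be a Gelfand triple, with $H$ a separable Hilbert space and $V$ a separable reflexive Banach space. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$. We write $|\cdot|$ for the norms of $H$ and $U$, $\langle\cdot,\cdot\rangle$ for their inner products and for the pairing of $V^*$ with $V$, and $\|\cdot\|_2$ for the norm of the Hilbert--Schmidt class $\mathcal L_2(U;H)$. Given measurable maps $A:[0,T]\times V\to V^*$ and $B:[0,T]\times V\to\mathcal L_2(U;H)$, consider
\begin{equation}\label{spde}
dX_t=A(t,X_t)\,dt+B(t,X_t)\,dW_t .
\end{equation}
In the following conditions $\alpha>1$, $\theta,K_4>0$, $K_2,K_3\in\rr$ and $0\le f\in L^1([0,T])$ are fixed, while $t\in[0,T]$ and $u,v,z\in V$ are arbitrary.
\begin{itemize}
\item[{\bf(H1)}] The function $s\mapsto\langle A(t,u+sv),z\rangle$ is continuous.
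\item[{\bf(H2)}] $2\langle A(t,u)-A(t,v),u-v\rangle+\|B(t,u)-B(t,v)\|_2^2\le K_2|u-v|^2$.
\item[{\bf(H3)}] $2\langle A(t,v),v\rangle+\|B(t,v)\|_2^2\le f_t-\theta\|v\|_V^\alpha+K_3|v|^2$.
\item[{\bf(H4)}] $\|A(t,v)\|_{V^*}\le f_t^{(\alpha-1)/\alpha}+K_4\|v\|_V^{\alpha-1}$.
\item[{\bf(H5)}] $C_B:=\sup_{t,v}\|B(t,v)\|_2^2<\infty$.
\end{itemize}
A random $f$, as allowed in \cite{LW}, can be replaced by its mean because $A$ and $B$ are not random.

A solution is a continuous adapted $H$-valued process $X$ such that, almost surely, $X\in L^\alpha([0,T];V)$, $A(\cdot,X)\in L^{\alpha/(\alpha-1)}([0,T];V^*)$, and \eqref{spde} holds in integrated form in $V^*$. We take two standard facts from the variational theory \cite{KR,LR}.
\begin{itemize}
\item Under {\bf(H1)}--{\bf(H4)}, on any stochastic basis there is a unique solution starting from a given $x\in H$. Its law $P^x$ on $C([0,T];H)$ does not depend on the basis.
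\item If $dZ=(a+b)\,dt+D\,dW$, where the paths of the adapted processes $Z,a,b,D$ lie in $L^\alpha(V)$, $L^{\alpha/(\alpha-1)}(V^*)$, $L^2(H)$, $L^2(\mathcal L_2)$ respectively and $Z$ is continuous in $H$, then It\^o's formula holds:
\[
d|Z|^2=\big(2\langle a+b,Z\rangle+\|D\|_2^2\big)dt+2\langle Z,D\,dW\rangle .
\]
See \cite{GS} for the version with two drift terms.
\end{itemize}

\subsection{${\bf T_2}(C)$ under the uniform metric}

For $\gamma\ge0$ we introduce the following condition.
\begin{itemize}
\item[{\bf(H2$_\gamma$)}] There is $K\ge0$ such that, for all $t,u,v$,
\[
2\langle A(t,u)-A(t,v),u-v\rangle+(1+2\gamma)\|B(t,u)-B(t,v)\|_2^2\le K|u-v|^2 .
\]
\end{itemize}
For $\gamma=0$ this is {\bf(H2)}, with $K=K_2^+$. If {\bf(H2)} holds and
\begin{equation}\label{lip}
\|B(t,u)-B(t,v)\|_2^2\le\ell\,|u-v|^2,
\end{equation}
then {\bf(H2$_\gamma$)} holds for every $\gamma$, with $K=K_2^++2\gamma\ell$.

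\begin{theorem}\label{T2}
Assume {\bf(H1)}--{\bf(H5)}, and {\bf(H2$_\gamma$)} for some $\gamma>0$. Then, for every $x\in H$, $P^x\in{\bf T_2}(C)$ on $C([0,T];H)$ with the uniform metric, where
\[
C=(1+\gamma^{-1})\,C_B\,T e^{KT}.
\]
\end{theorem}

We first construct the coupling. The drift $h$ below is F\"ollmer's \cite{Fol}, and its use here follows \cite{FU,DGW,Ust}. Since only the law of $X$ matters, we work on $(\Omega,\mathcal F_T,\pp)$ with the augmented filtration of $W$.

\begin{lemma}\label{gir}
Suppose that $g=dQ/dP^x$ is bounded below by a positive constant, and put $d\qq=g(X)\,d\pp$. There is a predictable $U$-valued process $h$ such that $\widetilde W=W-\int_0^\cdot h_t\,dt$ is a cylindrical Wiener process under $\qq$ and
\[
\ee^\qq\int_0^T|h_t|^2dt\le2\,\Ent(Q|P^x).
\]
\end{lemma}

\begin{proof}
The martingale $M_t=\ee[g(X)|\mathcal F_t]$ is bounded away from zero, so martingale representation gives $dM=M\langle h,dW\rangle$ with $\int_0^T|h|^2dt<\infty$ a.s. Girsanov's theorem gives the assertion on $\widetilde W$, and $d\log M=\langle h,d\widetilde W\rangle+\frac12|h|^2dt$. Put $\tau_n=T\wedge\inf\{t:\int_0^t|h|^2ds\ge n\}$. By Jensen's inequality,
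\[
\tfrac12\,\ee^\qq\int_0^{\tau_n}|h|^2dt=\ee[M_{\tau_n}\log M_{\tau_n}]\le\ee[M_T\log M_T]=\Ent(Q|P^x).
\]
Now let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\Ent:=\Ent(Q|P^x)<\infty$. Replacing $Q$ by $(1-\e)Q+\e P^x$ does not increase the entropy, and Wasserstein distances are weakly lower semicontinuous. We may therefore assume that Lemma \ref{gir} applies. Under $\qq$, let $Y$ solve \eqref{spde} with noise $\widetilde W$ and $Y_0=x$. Then $X$ has law $Q$ and $Y$ has law $P^x$.

Put $Z=X-Y$, $D_t=B(t,X_t)-B(t,Y_t)$ and $w_t=(\delta+t)e^{Kt}$, where $\delta>0$. We have
\[
dZ=\big(A(t,X)-A(t,Y)+B(t,X)h\big)dt+D\,d\widetilde W
\]
and $2\langle Z,B(t,X)h\rangle\le|Z|^2/(\delta+t)+wC_B|h|^2$. Since $w'/w=K+1/(\delta+t)$, It\^o's formula and {\bf(H2$_\gamma$)} give
\[
d|Z|^2\le\Big(\frac{w'}{w}|Z|^2+wC_B|h|^2-2\gamma\|D\|_2^2\Big)dt+2\langle Z,D\,d\widetilde W\rangle ,
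\]
in the sense that the difference of the two sides is the differential of a nondecreasing process. Set $R=\delta+|Z|^2/w$ and $dN=2w^{-1}\langle Z,D\,d\widetilde W\rangle$. The quadratic variation satisfies $d[N]\le4Rw^{-1}\|D\|_2^2\,dt$, so
\begin{equation}\label{R}
dR+\frac{\gamma}{2R}\,d[N]\le C_B|h|^2dt+dN .
\end{equation}

Let $S_t=\max_{s\le t}R_s$ and
\[
\Psi(r,s)=s+\gamma^{-1}r^{1+\gamma}s^{-\gamma}.
\]
For $0<r\le s$ the partial derivatives satisfy
\[
\Psi_s(s,s)=0,\qquad 0\le\Psi_r\le1+\gamma^{-1},\qquad \Psi_{rr}=\gamma\Psi_r/r .
\]
As $S$ increases only when $R=S$, It\^o's formula and \eqref{R} yield
\[
d\Psi(R,S)=\Psi_r\Big(dR+\frac{\gamma}{2R}\,d[N]\Big)\le(1+\gamma^{-1})C_B|h|^2dt+\Psi_r\,dN .
\]
Moreover $S\le\Psi(R,S)$ and $\Psi(R_0,S_0)=(1+\gamma^{-1})\delta$. Localize the stochastic integral, take expectations and apply monotone convergence to $S$. This gives
\[
W_2(Q,P^x)^2\le\ee^\qq\sup_{t\le T}|Z_t|^2\le w_T\,\ee^\qq S_T\le(1+\gamma^{-1})\,w_T\,(\delta+2C_B\Ent).
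\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

Choosing a function whose derivative in the maximum vanishes on the diagonal is a device of Az\'ema and Yor \cite{AY}. It also underlies the pathwise proofs of Doob's inequalities in \cite{ABPST}.

\begin{rem}\label{rem2}
Theorem 2.1 of \cite{LW} asserts ${\bf T_2}$ under {\bf(H1)}--{\bf(H5)} with the constant
\[
C_*=\inf_{\substack{\e_1,\e_2>0\\ \e_1+\e_2<1}}\frac{C_B}{\e_1(1-\e_1-\e_2)}
\exp\frac{(\e_2+C_1^2)K_2T}{(1-\e_1-\e_2)\e_2},
\]
where $C_1\ge1$ is the constant in Davis' inequality. In bounding the martingale term, the proof there uses \eqref{lip} with $\ell=K_2\ge0$, which does not follow from {\bf(H2)}. It also omits the factor $T$ in $(\int_0^T|h|\,dt)^2\le T\int_0^T|h|^2dt$. That factor is needed: for real Brownian motion $C_*=4$, whereas adding a constant drift shows that $C\ge T$.

The argument of \cite{LW} thus gives ${\bf T_2}(TC_*)$ under \eqref{lip} with $\ell=K_2$. Under the same assumptions, Theorem \ref{T2} with $\gamma=1$ gives the constant
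\[
2C_BTe^{3K_2T}\le4C_BTe^{(1+4C_1^2)K_2T}\le TC_* .
\]
For additive noise we may let $\gamma\to\infty$. The resulting constant $C_BTe^{K_2^+T}$ is optimal for real Brownian motion.
\end{rem}

\subsection{The borderline case $\gamma=0$}

This subsection explains the extra hypothesis in Theorem \ref{T2}. It is not used in the proof of either theorem.

\begin{proposition}\label{counter}
Equip $C([0,T];H)$ with the uniform metric.
\begin{enumerate}
\item Under {\bf(H1)}--{\bf(H5)}, for $x\in H$ and $1\le p<2$, we have $P^x\in{\bf T_p}(C)$ with $C=\big(\frac2{2-p}\big)^{2/p}C_BTe^{K_2^+T}$.
\item For $V=H=U=\rr$ and $T=1$, there are bounded coefficients satisfying {\bf(H1)}--{\bf(H5)} with $K_2=0$ such that $P^0\notin{\bf T_2}(C)$ for every $C<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We use Lenglart's argument \cite{Len}. The derivation of \eqref{R} is valid for $\gamma=0$. By localization and Fatou's lemma, $\ee^\qq R_\tau\le m:=\delta+2C_B\Ent$ for all stopping times $\tau\le T$. Hence $\qq(S_T\ge r)\le\min(1,m/r)$, and integration gives $\ee^\qq S_T^{p/2}\le\frac2{2-p}m^{p/2}$. Use $\sup_t|Z_t|^2\le w_TS_T$ and let $\delta\to0$.

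(2) {\it The coefficients.} The function $\Phi(z)=\int_0^ze^{-s^2/4}ds$ maps $\rr$ onto $(-\sqrt\pi,\sqrt\pi)$. Define $b$ and $\sigma$ on this interval by
\[
b(\Phi(z))=z\Phi'(z)-\Phi(z),\qquad\sigma(\Phi(z))=2\Phi'(z),
\]
and extend them continuously by constants to $\rr$. Since $\Phi''=-z\Phi'/2$, we have $b'(\Phi(z))=-z^2/2$ and $\sigma'(\Phi(z))=-z$. Both functions are absolutely continuous, $|b|\le\sqrt\pi$, $|\sigma|\le2$, and $2b'+(\sigma')^2=0$ a.e. For $v<u$, the Cauchy--Schwarz inequality gives
\[
(\sigma(u)-\sigma(v))^2\le(u-v)\int_v^u\sigma'(s)^2ds=-2(u-v)(b(u)-b(v)).
\]
Therefore the coefficients
\[
A(t,v)=b\Big(\frac v{1-t}\Big),\qquad B(t,v)=\sqrt{1-t}\;\sigma\Big(\frac v{1-t}\Big),
\]
set equal to $0$ at $t=1$, satisfy {\bf(H2)} with $K_2=0$. The other conditions hold with $\alpha=2$, $\theta=K_4=1$, $K_3=2$ and $f=\pi+4$.

{\it The solution.} Let $y_t=2\int_0^t(1-s)^{3/2}dW_s$, a centered Gaussian variable of variance $1-(1-t)^4$. For $t<1$ put $\xi_t=y_t/(1-t)^2$ and $X_t=(1-t)\Phi(\xi_t)$, and put $X_1=0$. Then
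\[
d\xi=\frac{2\xi}{1-t}\,dt+\frac2{\sqrt{1-t}}\,dW,\qquad
dX=\big(\xi\Phi'(\xi)-\Phi(\xi)\big)dt+2\sqrt{1-t}\,\Phi'(\xi)\,dW .
\]
Thus $X$ is the solution of \eqref{spde} starting from $0$.

{\it A test function.} Let $t_k=1-2^{-k}$, and let $\psi$ be a smooth odd function with $\psi(u)=1$ for $u\ge\Phi(1)$. For a path $\omega$ put
\[
F(\omega)=\sum_{k=1}^n\psi(2^k\omega_{t_k}),\qquad
G(\omega)=\sum_{k=1}^n2^k|\psi'(2^k\omega_{t_k})| .
\]
By symmetry $P^0(F)=0$. Since $2^kX_{t_k}=\Phi(4^ky_{t_k})$ and $y_1\ne0$ a.s., we have $F(X)/n\to\sgn y_1$ boundedly. Hence $P^0(F^2)/n^2\to1$. The $k$th term of $G(X)$ vanishes unless $|y_{t_k}|\le4^{-k}$. This event has probability at most $4^{-k}$, because the density of $y_{t_k}$ is less than $1/2$. Consequently
\[
P^0(G^2)\le\|\psi'\|_\infty^2\sum_{j,k=1}^n2^{j+k}4^{-\max(j,k)}\le3n\|\psi'\|_\infty^2 .
\]

Suppose that $P^0\in{\bf T_2}(C)$. We linearize as in \cite{OV}. For fixed $n$ and small $\e>0$, the probability measure $Q=(1+\e F)P^0$ satisfies $\Ent(Q|P^0)\le\e^2P^0(F^2)$. Taylor's formula gives
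\[
F(\omega')-F(\omega)\le G(\omega)\|\omega'-\omega\|_\infty+c_n\|\omega'-\omega\|_\infty^2
\]
for some constant $c_n$. Integrating against couplings of $P^0$ and $Q$, we get
\[
\e P^0(F^2)=Q(F)-P^0(F)\le\e\big(2C\,P^0(G^2)P^0(F^2)\big)^{1/2}+O(\e^2).
\]
Letting $\e\to0$ gives $P^0(F^2)\le2C\,P^0(G^2)$, which is impossible for large $n$.
\end{proof}

\section{${\bf T_1}(C)$ for SPDEs with locally monotone drifts, with examples}

\subsection{The locally monotone framework}

From now on $\alpha=2$, and $\eta>0$ is a constant such that $\|v\|_V\ge\eta|v|$ on $V$. In the theory of Liu and R\"ockner, {\bf(H2)} and {\bf(H4)} are relaxed as follows, for some $\beta,K'\ge0$.
\begin{itemize}
\item[{\bf(H2$'$)}] Condition {\bf(H2)} holds with $K_2+\rho(v)$ in place of $K_2$, where $\rho$ is measurable and $0\le\rho(v)\le K'(1+\|v\|_V^2)(1+|v|^\beta)$.
\item[{\bf(H4$'$)}] $\|A(t,v)\|_{V^*}^2\le(f_t+K'\|v\|_V^2)(1+|v|^\beta)$.
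\end{itemize}
Under {\bf(H1)}, {\bf(H2$'$)}, {\bf(H3)}, {\bf(H4$'$)} and {\bf(H5)}, equation \eqref{spde} has a unique solution whenever $f\in L^{p/2}([0,T])$ and $\ee|X_0|^p<\infty$ for some $p\ge\beta+2$ \cite[Theorem 1.1]{LR2010}. This is the setting of \cite[Theorem 3.1]{LW}, where $f$ is written $\tilde f$. Once a solution is given, we need only {\bf(H3)} and {\bf(H5)}.

\subsection{${\bf T_1}(C)$ under the $L^2$-metric}

\begin{theorem}\label{T1}
Assume {\bf(H3)} with $\alpha=2$, and {\bf(H5)}. Let $P^\mu$ be the law on $L^2([0,T];V)$ of a solution of \eqref{spde} with initial law $\mu$. Let $0<c\le1$, and let $\lambda>0$ be such that
\[
L:=\lambda\int_0^Tf_t\,dt+\log\int_He^{\lambda|x|^2}\mu(dx)<\infty .
\]
Then $P^\mu\in{\bf T_1}(C)$ for the norm of $L^2([0,T];V)$, where
\[
C=\frac{(1+2L)\,e^{\kappa T}}{c\lambda\theta},\qquad
\kappa=\big(K_3+2\lambda C_B-(1-c)\theta\eta^2\big)^+ .
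\]
\end{theorem}

\subsection{An elementary criterion and the proof}

The following lemma is known, with the constant $(1+L)/a$ in \cite{BV} and $(1+4L)/a$ by the dual argument of \cite{Goz}. We follow the Cauchy--Schwarz approach of \cite{BV}. What shortens it is that the quantity $\Delta$ below is bounded both by $2$ and by twice the entropy, so that one estimate covers small and large entropies.

\begin{lemma}\label{crit}
Let $P$ be a probability measure on a Polish space $(E,d)$, let $x_0\in E$ and put $r=d(x_0,\cdot)$. If $\int e^{ar^2}dP\le e^L<\infty$ with $a>0$, then $P\in{\bf T_1}((1+2L)/a)$.
\end{lemma}

\begin{proof}
Let $Q=gP$ have finite entropy $\Ent=\Ent(Q|P)$, and put $\Delta=\int\frac{(g-1)^2}{g+1}\,dP$. The integrand is at most $g+1$. By Taylor's formula at $1$, it is also at most $2(g\log g-g+1)$. Hence $\Delta\le2$ and $\Delta\le2\Ent$. Jensen's inequality gives
\[
a\int r^2dP\le L,\qquad a\int r^2dQ-\Ent=\int\log\frac{e^{ar^2}}g\,dQ\le L .
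\]
Leave the common mass of $P$ and $Q$ in place and couple the remainders arbitrarily. Since $d(x,y)\le r(x)+r(y)$, this shows that $W_1(P,Q)\le\int r|g-1|\,dP$. By the Cauchy--Schwarz inequality,
\[
aW_1(P,Q)^2\le\Delta\int ar^2(g+1)\,dP\le\Delta\Ent+2L\Delta\le2(1+2L)\Ent .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $N_t=2\lambda\int_0^te^{-\kappa s}\langle X_s,B(s,X_s)\,dW_s\rangle$. By {\bf(H5)} and the choice of $\kappa$,
\[
\tfrac12[N]_T\le2\lambda^2C_B\int_0^Te^{-\kappa t}|X_t|^2dt,
\qquad
(K_3-\kappa+2\lambda C_B)|v|^2\le(1-c)\theta\|v\|_V^2 .
\]
It\^o's formula for the nonnegative process $\lambda e^{-\kappa t}|X_t|^2$ and {\bf(H3)} therefore give
\begin{align*}
0&\le\lambda|X_0|^2+\lambda\int_0^Te^{-\kappa t}\big(f_t-\theta\|X_t\|_V^2+(K_3-\kappa)|X_t|^2\big)dt+N_T\\
&\le\lambda|X_0|^2+\lambda\int_0^Tf_t\,dt-a\int_0^T\|X_t\|_V^2dt+N_T-\tfrac12[N]_T ,
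\end{align*}
where $a=c\lambda\theta e^{-\kappa T}$. Since $\ee[\exp(N_T-\frac12[N]_T)\,|\,\mathcal F_0]\le1$, it follows that
\begin{equation}\label{gauss}
\ee\exp\Big(a\int_0^T\|X_t\|_V^2dt\Big)\le e^L .
\end{equation}
Apply Lemma \ref{crit} with $E=L^2([0,T];V)$ and $x_0=0$.
\end{proof}

For $\kappa=0$, the bound \eqref{gauss} is the exponential estimate of \cite[Lemma 3.2]{LW}, here read off directly from the energy inequality.

\begin{rem}\label{rem3}
Theorem 3.1 of \cite{LW} assumes $c,\lambda>0$ and $K_3+2\lambda C_B<(1-c)\theta\eta$. In our notation its constant is
\[
C^*=\frac{e}{\sqrt\pi}\cdot\frac{e^{2L}}{c\lambda\theta}.
\]
Its proof uses $(1-c)\|v\|_V^2\ge(1-c)\eta|v|^2$, which is justified when $\eta\ge1$ and $c\le1$. Both restrictions hold in the examples of \cite{LW}, and the second is automatic if $K_3\ge0$. Under them $\kappa=0$, and $C<C^*$ because $1+2L\le e^{2L}$.

Neither restriction can be dropped if the constant $C^*$ is to be kept. Take $V=H=\rr$, $\|v\|_V=m|v|$, $A(v)=kv$, $B=f=1$ and $X_0=0$. The functional $F=mT^{-1/2}\int_0^TX_t\,dt$ is Gaussian and $1$-Lipschitz. Testing ${\bf T_1}(C)$ on the density proportional to $e^F$ shows that $C\ge\Var F$.
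\begin{itemize}
\item Let $m=\eta=k=\frac12$, $\theta=8$, $K_3=3$, $c=\frac18$ and $\lambda=1/T$. As $T\to\infty$, $C^*$ grows linearly and $\Var F$ exponentially.
\item Let $m=\sqrt n$, $\eta=\theta=1$, $k=K_3=-n$, $T=1/n$, $c=n/2$ and $\lambda=n/4$. Then $C^*=O(n^{-2})$, while by scaling $\Var F$ is a fixed positive multiple of $n^{-1}$.
\end{itemize}
\end{rem}

\subsection{Examples}

We return to the two equations considered in \cite{LW}; see \cite{LR2010} for their well-posedness. In both, $B$ satisfies {\bf(H5)} with $C_B>0$, and $P^x$ is the law of a solution starting from $x\in H$.

\begin{example}[Stochastic Burgers equation]
Let $H=L^2(0,1)$, $V=W_0^{1,2}(0,1)$ with $\|v\|_V=|v'|$, and $A(v)=v''+vv'$. Since $\langle A(v),v\rangle=-\|v\|_V^2$, we may take $\theta=2$, $K_3=0$, $f=C_B$ and $\eta=\pi$. The choice $c=\frac12$, $\lambda=\pi^2/(2C_B)$ gives $\kappa=0$. Hence $P^x\in{\bf T_1}(C)$ on $L^2([0,T];V)$ with
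\[
C=\frac{2C_B}{\pi^2}+2C_BT+2|x|^2 .
\]
\end{example}

\begin{example}[Stochastic $2$-D Navier--Stokes equation]
Let $V$ consist of the divergence-free fields in $W_0^{1,2}((0,1)^2;\rr^2)$, with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $H$ be its closure in $L^2$. For viscosity $\nu>0$ and force $\varphi\in L^2([0,T];V^*)$, the Navier--Stokes drift satisfies $\langle A(t,v),v\rangle=-\nu\|v\|_V^2+\langle\varphi_t,v\rangle$. We may take $\theta=\nu$, $K_3=0$, $f_t=C_B+\|\varphi_t\|_{V^*}^2/\nu$ and $\eta^2=2\pi^2$. With $c=\frac12$ and $\lambda=\pi^2\nu/(2C_B)$ we obtain $P^x\in{\bf T_1}(C)$ on $L^2([0,T];V)$, where
\[
C=\frac{4C_B}{\pi^2\nu^2}+\frac4\nu\Big(|x|^2+\int_0^Tf_t\,dt\Big).
\]
\end{example}

\end{document}
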